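# A COUNTING PROOF OF THE NORMAL FORM FOR SOFTMAX ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Anonymous (2026) that a softmax attention head on a connected graph is uniquely described by a symmetric term, a circulation, and a key bias. The log-ratios of attention weights to self-attention weights depend linearly on these three terms, and their squared norm is a sum of squares that vanishes only when all three terms do. This gives uniqueness. One count of linear equations then gives existence, smoothness of the inverse, and all three dimension formulas. The argument proves the full theorem without quotient spaces, projections, or Hodge theory.

## 1 INTRODUCTION

Softmax attention (Vaswani et al., 2017) turns a matrix of scores into a row-stochastic matrix, called a head. Since many scores produce the same head, it is useful to have coordinates that belong to the head itself. Lee (2026) uses the row-centered scores for this purpose, while Candanedo (2026) interprets scores through a symmetric part, an antisymmetric part, and node potentials. The main theorem of Anonymous (2026, Theorem 3.4) provides canonical coordinates on any connected graph. Under centering conditions, there is exactly one way to write

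$$A=\mathrm{softmax}_j(\log K+\zeta+1\beta^\intercal)$$

with $\log K$ symmetric and $\zeta$ skew-symmetric.

Related decompositions appear in several fields. For square probability tables with no zero entries, Nakamura et al. (2025, Theorem 1) split the independence and interaction parts of Egozcue et al. (2015) into symmetric and skew pieces. This is essentially the complete-graph case, where one can simply subtract row and column means. On a general graph, centering the columns can undo the centering of the rows, and achieving both is the logarithmic form of the line-product scaling problem (Rothblum & Zenios, 1992). The term $\zeta$ comes from the graph Helmholtz decomposition (Lim, 2020). Markov kernels with a given support also have linear coordinates in a quotient space (Nagaoka, 2005; Wolfer & Watanabe, 2021). The only earlier proof of the full theorem known to us is that of Anonymous (2026, Appendix B.2). It constructs the coordinates from an orthogonal complement and a quotient, and then finds their dimensions by two rank computations.

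This note shows that neither the construction nor the rank computations are needed. We combine two standard devices. One is the additive log-ratio transform of Aitchison (1982), which Bethencourt de León & Holm (2026) apply to attention with a fixed reference key. The other is the principle, familiar from polynomial interpolation, that uniqueness implies existence for a linear system with enough unknowns.

The contributions are: **(1)** a self-contained proof of the whole normal form theorem from one identity and one count (see Theorem 3.1 and Appendix A.1); **(2)** short derivations of two known facts, the graph Helmholtz decomposition and the criterion for a head to be diffusive, from the same argument (see Corollaries 4.1 and 4.2).

## 2 THE PROBLEM SETTING

Let $\mathcal G$ be a finite, connected, undirected graph with $V$ nodes and $E$ edges, and add a self-loop at each node. Write $j\sim i$ if $j=i$ or $j$ is adjacent to $i$. Every matrix below is supported on the pairs $j\sim i$. In particular, outer products and the entrywise functions $\exp$ and $\log$ are evaluated only at these pairs. The Frobenius inner product is $\langle X,Y\rangle=\sum_i\sum_{j\sim i}X_{ij}Y_{ij}$, with norm $|X|$.

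**Softmax Heads.** The set of heads and the softmax of a score matrix $a$ are

$$\mathcal A=\{A: A_{ij}>0\text{ for }j\sim i,\ A1=1\},\qquad [\mathrm{softmax}_j\,a]_{ij}=\frac{e^{a_{ij}}}{\sum_{k\sim i}e^{a_{ik}}}.$$

As an open subset of an affine space, $\mathcal A$ is a smooth manifold.

**Normal Coordinates.** We abbreviate $S=\log K$. The three coordinates range over the vector spaces

$$\mathcal S=\{S: S^\intercal=S,\ S1=0\},\qquad \mathcal Z=\{\zeta:\zeta^\intercal=-\zeta,\ \zeta1=0\},\qquad 1^\perp=\{\beta\in\mathbb R^V:1^\intercal\beta=0\}.$$

In graph calculus, the gradient of $f\in\mathbb R^V$ is $\mathrm df_{ij}=f_j-f_i$, and the divergence of a skew-symmetric matrix is $\mathrm d^\intercal\zeta=-\zeta1$. Thus $\mathcal Z$ is the space of divergence-free 1-cochains.

## 3 THE NORMAL FORM BY COUNTING

**The Self-Loop Gauge.** Each row of a head has a positive diagonal entry, and dividing by it cancels the softmax denominator. We therefore describe a head by

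$$\ell(A)_{ij}=\log\frac{A_{ij}}{A_{ii}}.$$

This matrix lies in the space $\mathcal X_0$ of matrices with zero diagonal, which has dimension $2E$. In these variables, the following theorem becomes the statement that one linear map is invertible.

**Theorem 3.1** (Anonymous, 2026, Theorem 3.4). *The map*

$$\Phi:\mathcal S\times\mathcal Z\times1^\perp\to\mathcal A,\qquad \Phi(S,\zeta,\beta)=\mathrm{softmax}_j(S+\zeta+1\beta^\intercal),$$

*is a diffeomorphism. In particular, for each head $A$ there is exactly one triple $(\log K,\zeta,\beta)\in\mathcal S\times\mathcal Z\times1^\perp$ with*

$$A_{ij}=\frac{K_{ij}e^{\zeta_{ij}+\beta_j}}{\sum_{k\sim i}K_{ik}e^{\zeta_{ik}+\beta_k}}.$$

*The matrices $S$, $\zeta$, and $1\beta^\intercal$ are pairwise Frobenius-orthogonal, and the spaces $\mathcal S$, $\mathcal Z$, and $1^\perp$ have dimensions $E$, $E-V+1$, and $V-1$.*

The complete proof is in Appendix A.1. It rests on the following identity for $A=\Phi(S,\zeta,\beta)$:

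$$|\ell(A)|^2=|S|^2+|\zeta|^2+\sum_i\sum_{j\sim i}(\beta_j-\beta_i-S_{ii})^2. \tag{1}$$

The right side vanishes only at the zero triple, so the coordinates have at most $2E$ degrees of freedom. Subtracting equations from unknowns shows that they have at least $2E$. There is no need to check that the equations are independent, because the agreement of the two bounds forces it.

**Comparison with the Earlier Proof.** Table 1 lists what each proof has to establish. There, $\mathcal B=\{u1^\intercal+1v^\intercal\}$, and $\Gamma=\{g1^\intercal\}$ is the space of row shifts. We keep two observations from Anonymous (2026): the orthogonality calculation, and the use of self-loops and connectivity to make $\beta$ constant. In the earlier proof, orthogonality of the coordinates is checked after they have been constructed. Here it comes first and replaces the construction.

| Claim | Anonymous (2026) | This note |
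|---|---|---|
| Removing the softmax | Pass to scores modulo $\Gamma$ | Apply $\ell$ |
| Orthogonality | Row and column sums vanish | The same |
| Uniqueness and existence | Project onto $\mathcal B^\perp$, split it using invariance under transposition, identify both pieces, and construct $\mathcal B/\Gamma\cong1^\perp$ | Identity (1), then the count |
| Smooth inverse | Express the inverse through those maps | Invertibility of the same linear map |
| Dimensions | Find the ranges of $S\mapsto S1$ and of $\mathrm d^\intercal$, using duality and connectivity again for the latter | Equality in the same count |

Table 1: The steps in the two proofs of Theorem 3.1.

## 4 APPLICATIONS OF THE ARGUMENT

**Helmholtz Decomposition.** A natural way to obtain $\zeta$ would be to quote the decomposition of an edge flow into a circulation and a gradient (Lim, 2020). Our proof does not use that result, and recovers it as a consequence.

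**Corollary 4.1.** *Every skew-symmetric matrix $U$ on $\mathcal G$ equals $\zeta+\mathrm df$ for some $\zeta\in\mathcal Z$ and $f\in\mathbb R^V$. Both summands are unique.*

**Diffusive Heads.** The orthogonality calculation also identifies the heads that are random walks on undirected weighted graphs. The next statement is contained in Theorem 2.3 and Corollary 3.5 of Anonymous (2026), and the equivalence of (b) and (c) goes back to Kolmogoroff (1936). Write $\operatorname{skew}X=\frac12(X-X^\intercal)$.

**Corollary 4.2.** *For $A=\Phi(S,\zeta,\beta)$, the following are equivalent:*

- *(a) $\zeta=0$.*
- *(b) $A_{ij}=M_{ij}/m_i$, where $M$ is symmetric and positive on the pairs $j\sim i$, and $m=M1$.*
- *(c) $\operatorname{skew}\log A=\mathrm df$ for some $f\in\mathbb R^V$.*

## 5 CONCLUSION

The normal form for softmax attention follows from the orthogonality of its terms and a count of their defining equations. Connectivity is used once, and the only theorem needed is rank–nullity. The proof finds the coordinates as the solution of a nonsingular linear system and does not give them in closed form. On the complete graph, subtracting row and column means remains the most convenient way to compute them.

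## A OMITTED PROOFS

### A.1 SECTION 3

*Proof of Theorem 3.1.* For any score $a$ and head $A$, we have $\ell(\mathrm{softmax}_j\,a)_{ij}=a_{ij}-a_{ii}$ and $\mathrm{softmax}_j\,\ell(A)=A$. Hence $\ell:\mathcal A\to\mathcal X_0$ is a diffeomorphism with inverse $\mathrm{softmax}_j$. Since $\zeta_{ii}=0$, the composition $T=\ell\circ\Phi$ is the linear map

$$T(S,\zeta,\beta)=S+\zeta+R,\qquad R_{ij}=\beta_j-\beta_i-S_{ii}. \tag{2}$$

*Orthogonality.* Each $X\in\mathcal S\cup\mathcal Z$ has zero row sums, and also zero column sums because $X^\intercal=\pm X$. Therefore

$$\sum_i\sum_{j\sim i}X_{ij}(u_i+v_j)=0\qquad\text{for all }u,v\in\mathbb R^V. \tag{3}$$

So $S$ and $\zeta$ are orthogonal to $1\beta^\intercal$ and to $R$. They are orthogonal to each other because one is symmetric and the other skew-symmetric. Taking squared norms in (2) now gives (1).

*Injectivity.* If $T(S,\zeta,\beta)=0$, then (1) gives $S=\zeta=0$, and then $\beta_j=\beta_i$ on every edge. Since $\mathcal G$ is connected and $1^\intercal\beta=0$, we get $\beta=0$.

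*Counting.* A symmetric matrix has $E+V$ free entries, and $S1=0$ imposes $V$ equations, so $\dim\mathcal S\ge E$. A skew-symmetric matrix has $E$ free entries. Its row sums add to zero, so $V-1$ equations suffice for $\zeta1=0$, and $\dim\mathcal Z\ge E-V+1$. Since $T$ is injective,

$$2E=\dim\mathcal X_0\ \ge\ \dim\mathcal S+\dim\mathcal Z+\dim1^\perp\ \ge\ E+(E-V+1)+(V-1)=2E.$$

Equality holds throughout. Thus the three dimensions are as stated, $T$ is a linear isomorphism, and $\Phi=\ell^{-1}\circ T$ is a diffeomorphism. □

### A.2 SECTION 4

*Proof of Corollary 4.1.* Since $U\in\mathcal X_0$ and $T$ is onto, we can write $U=T(S,\zeta,\beta)$. Taking skew parts in (2) gives $U=\zeta+\mathrm df$ with $f_i=\beta_i+\frac12S_{ii}$. If also $U=\zeta'+\mathrm df'$ with $\zeta'\in\mathcal Z$, then $\zeta-\zeta'=\mathrm d(f'-f)$ is orthogonal to itself by (3), and so vanishes. □

*Proof of Corollary 4.2.* If (a) holds, then (b) holds with $M_{ij}=\exp(S_{ij}+\beta_i+\beta_j)$. If (b) holds, then (c) holds with $f=\frac12\log m$. For the last implication we pair with $\zeta$, as in Anonymous (2026). The entries of $\log A-S-\zeta$ and of $\mathrm df$ have the form $u_i+v_j$, so (3) and (c) give

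$$|\zeta|^2=\langle\zeta,\log A\rangle=\langle\zeta,\operatorname{skew}\log A\rangle=\langle\zeta,\mathrm df\rangle=0.\qquad\square$$
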